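# Short proofs of the computable bounds for the reach and $r$-convexity of subsets of $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reach and the $r$-convexity of a closed set both quantify the size of the balls that fit in its complement. Cotsakis bounded each from above using point cloud data, proved that the bounds converge, and gave a rate for the reach. We give short, self-contained proofs based on maximizing the distance function over a ball. The rate follows from a single inequality, without compactness of the set or strict monotonicity of its $\beta$-reach, and with a smaller constant. An example shows that this constant is attained. It also shows that, in one borderline case, the original statement needs a lower-order correction.

## 1 Introduction

A closed convex set has two familiar properties: every point has a unique nearest point in the set, and every exterior point lies in a half-space that misses it. Requiring the first property only near the set leads to the *reach* of Federer [6]. Replacing the half-spaces by balls of radius $r$ leads to *$r$-convexity*, which goes back to Perkal [7].

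The two notions are compared in [5], and the estimation of the largest admissible $r$ is studied in [8]. For the reach, a useful statistic is the distance from the midpoint of a chord to the set. It is bounded in terms of the reach in [3, Lemma 1]. The related convexity defect function is shown to be stable under Hausdorff perturbations in [1], and is used to estimate the reach of smooth manifolds in [2].

The closest work, and the subject of this paper, is that of Cotsakis [4]. Its main results are convergent upper bounds for the $r$-convexity [4, Theorem 3] and for the reach [4, Theorem 4]. The proof of the first uses a calculus of dilations and erosions, together with a result from [8] that places an open ball between a set and its closing. The proof of the second quotes the midpoint inequality of [3] and then splits into two cases. In the harder case, it extracts extremal chords by compactness, locates their midpoints by a strict monotonicity assumption, and expands their lengths asymptotically.

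We prove both results from the definitions. The $r$-convexity bound converges because a bounded sequence of centres of empty balls has an accumulation point (Theorem 1). The convergence and rate of the reach bound follow from one estimate that holds for every sufficiently deep chord, so no cases or extremal chords are needed (Theorem 2). The midpoint inequality is proved along the way.

One point of the original statement needs care. Write $R$ for the reach, $K$ for the slope of the $\beta$-reach at $0$, and $\epsilon_n$ for the sampling tolerance. Theorem 4 of [4] states that the error is eventually at most $(2R+K)\sqrt{\epsilon_n}$, whereas its proof ends with an additional $o(\sqrt{\epsilon_n})$. We obtain the bound $\sqrt{8RK\epsilon_n}+o(\sqrt{\epsilon_n})$. This always implies the bound proved in [4], and it implies the stated bound whenever $K\ne2R$. For $K=2R$ the stated bound is false in general (Example 1).

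Section 2 contains the definitions and two lemmas on empty balls. The main theorems are stated and proved in Section 3. Section 4 presents the example. Section 5 contains two postponed proofs, on which the main theorems do not depend.

## 2 Definitions and basic notions

Throughout, $A\subseteq\mathbb R^d$ is closed and non-empty, $B(z,r)$ is the closed Euclidean ball, and $\delta_S(z):=\inf_{s\in S}|z-s|$, with $\inf\emptyset=\infty$. The Hausdorff distance from a subset $\widehat A\subseteq A$ to $A$ is $d_H(\widehat A,A)=\sup_{a\in A}\delta_{\widehat A}(a)$, so that
$$\delta_A\le\delta_{\widehat A}\le\delta_A+d_H(\widehat A,A).$$
We study both the reach and the $r$-convexity through
$$M_r(p):=\max_{z\in B(p,r)}\delta_A(z).$$

### 2.1 Closing and $r$-convexity

**Definition 1** ($r$-convexity). For $r\ge0$, the *closing* $A_{\bullet r}$ is the dilation of $A$ by $B(0,r)$ followed by the erosion by $B(0,r)$. In other words, it is the complement of the union of all balls $B(z,r)$ that miss $A$. Set $\operatorname{rconv}(A):=\sup\{r\ge0:A_{\bullet r}=A\}$.

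Thus $A_{\bullet r}=A$ exactly when $M_r(p)>r$ for all $p\notin A$.

**Lemma 1.** *Let $r,s>0$.*

*(a) If $r<\operatorname{rconv}(A)$, then $M_r(p)>r$ for all $p\notin A$.*

*(b) If $M_s(p)\ge s$ for all $p\notin A$, then $s\le\operatorname{rconv}(A)$.*

*Proof.* For both parts, it suffices to show that $M_s(p)\ge s$ implies $M_r(p)>r$ when $p\notin A$ and $r<s$. Take a closed ball of radius $s$ that contains $p$ and whose interior misses $A$. Shrink it about $p$ by the factor $r/s$. By strict convexity, every point of the new ball other than $p$ is interior to the old one. The new ball therefore contains $p$ and misses $A$. ∎

### 2.2 The reach and the $\beta$-reach

**Definition 2** (The reach). The *reach* of $A$ is the infimum of $\delta_A(z)$ over the points $z$ with more than one nearest point in $A$. We denote it by $R$.

The next lemma is a weak form of [6, Theorem 4.8(12)]. Its proof adapts the idea behind Vlasov's almost convexity of Chebyshev sets [9].

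**Lemma 2.** *If $p\notin A$, $t>0$ and $\delta_A(p)+t<R$, then $M_t(p)=\delta_A(p)+t$.*

*Proof.* The inequality "$\le$" holds because $\delta_A$ is $1$-Lipschitz. Fix $\theta\in(0,1)$, and let $z$ maximize $\delta_A(z)-\theta|z-p|$ over $B(p,t)$. Then
$$0<\delta_A(p)+\theta|z-p|\le\delta_A(z)<R,$$
so $z$ has a unique nearest point $a\in A$. Put $u:=(z-a)/|z-a|$. For $s>0$, let $a_s\in A$ be nearest to $z+su$, and put $u_s:=(z-a_s)/|z-a_s|$. As $s\searrow0$, the points $a_s$ stay bounded and their accumulation points are nearest to $z$. Hence $a_s\to a$ and $u_s\to u$. For small $s$,
$$\delta_A(z+su)\ge\langle z+su-a_s,u_s\rangle\ge\delta_A(z)+s\langle u,u_s\rangle>\delta_A(z)+\theta s .$$
By maximality, $z$ cannot be interior to $B(p,t)$. So $|z-p|=t$ and $M_t(p)\ge\delta_A(p)+\theta t$. Let $\theta\to1$. ∎

For a pair of points $a,b$, we always write $m:=(a+b)/2$ and $h:=|a-b|/2$. For $0<x\le h$, let
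$$G(h,x):=\frac{h^2+x^2}{2x},$$
and let $G(h,0):=\infty$. This is the radius of a spherical cap with base radius $h$ and height $x$, written $g_{2h}(x)$ in [4]. It is non-decreasing in $h$, non-increasing in $x\in[0,h]$, and at least $h$. We use two identities, valid for $x>0$, $r\in\mathbb R$ and $z\in\mathbb R^d$:
$$\frac{|z-a|^2+|z-b|^2}{2}=h^2+|z-m|^2,\qquad G(h,x)-r=\frac{h^2+(r-x)^2-r^2}{2x}.\tag{1}$$

**Definition 3** (The $\beta$-reach [4]). For $\beta\ge0$, the *$\beta$-reach* of $A$ is
$$R_\beta:=\inf\{G(h,y):a,b\in A,\ y=\delta_A(m)\ge\beta\}.$$

The following statement is [4, Theorem 2]. The inequality $R\le R_0$ is the one quoted there from [3].

**Proposition 1.** $R=R_0=\lim_{\beta\searrow0}R_\beta$.

*Proof.* Suppose that $G(h,y)<r<R$ for a pair in $A$ with $y=\delta_A(m)$. Then $0<y<r$, and Lemma 2 gives $z\in B(m,r-y)$ with $\delta_A(z)=r$. By (1), $r^2\le h^2+(r-y)^2$, that is, $G(h,y)\ge r$. This contradiction shows that $R\le R_0$.

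Conversely, as in [4], let $z$ have distinct nearest points $a,b$ at distance $r$. Then $x:=r-|z-m|$ satisfies $0<x\le\delta_A(m)$, and $G(h,x)=r$ by (1). Hence $R_0\le r$, and so $R_0\le R$.

Finally, $R_\beta$ is non-decreasing in $\beta$, and $R_0=\inf_{\beta>0}R_\beta$ because $G(h,0)=\infty$. ∎

The two lemmas also give [4, Theorem 1]. We do not need it below, and postpone its proof to Section 5.

**Proposition 2.** *One has $R\le\operatorname{rconv}(A)$, with equality if $\partial A$ is a $C^1$ hypersurface without boundary.*

## 3 Bounds from point cloud data

There are two settings. In Section 3.1, a point cloud is spread over $\mathbb R^d$ and one knows which of its points belong to $A$. In Section 3.2, one observes only points of $A$ and knows a bound on their Hausdorff distance to $A$.

### 3.1 The upper bound for the $r$-convexity

**Definition 4** (Discrete dilation and erosion [4]). For a countable set $\Phi\subset\mathbb R^d$, a subset $S\subseteq\Phi$ and $r>0$, let
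$$S_r:=\{p\in\Phi:\delta_S(p)\le r\},\qquad S_{-r}:=\{p\in S:\delta_{\Phi\setminus S}(p)>r\}.$$

The following theorem is [4, Theorem 3], where $A$ is assumed compact.

**Theorem 1.** *Let $\Phi^{(n)}\subset\mathbb R^d$ be countable sets with $\epsilon_n:=\sup_{q\in\mathbb R^d}\delta_{\Phi^{(n)}}(q)<\infty$. Put $\widehat A^{(n)}:=A\cap\Phi^{(n)}$ and*
$$\widehat r_n:=\inf\Big\{r>\epsilon_n:\big(\widehat A^{(n)}_{r-\epsilon_n}\big)_{-(r+\epsilon_n)}\not\subseteq\widehat A^{(n)}\Big\}.$$
*Then $\widehat r_n\ge\operatorname{rconv}(A)$ for every $n$. If $\epsilon_n\to0$ and $d_H(\widehat A^{(n)},A)\to0$, then $\widehat r_n\to\operatorname{rconv}(A)$.*

*Proof.* Let $Q_n(r):=\{q\in\Phi^{(n)}:\delta_{\widehat A^{(n)}}(q)>r-\epsilon_n\}$. By Definition 4, $\widehat r_n$ is the infimum of the $r>\epsilon_n$ for which the following condition fails:
$$\delta_{Q_n(r)}(p)\le r+\epsilon_n\quad\text{for all }p\in\Phi^{(n)}\setminus A.\tag{2}$$

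Let $\epsilon_n<r<\operatorname{rconv}(A)$ and $p\notin A$. Lemma 1(a) gives $z\in B(p,r)$ with $\delta_A(z)>r$. For $0<\eta<\delta_A(z)-r$, choose $q\in\Phi^{(n)}$ within $\epsilon_n+\eta$ of $z$. Then $q\in Q_n(r)$ and $|q-p|\le r+\epsilon_n+\eta$. Letting $\eta\to0$ gives (2). Hence $\widehat r_n\ge\operatorname{rconv}(A)$.

For the convergence, let $0<s<\limsup_n\widehat r_n$ and $p\notin A$. Choose $p_n\in\Phi^{(n)}$ with $p_n\to p$. For infinitely many $n$, we have $\epsilon_n<s<\widehat r_n$ and $p_n\notin A$. For these $n$, condition (2) holds with $r=s$ and gives a point $q_n$ with
$$|q_n-p_n|\le s+\epsilon_n+1/n,\qquad\delta_A(q_n)\ge s-\epsilon_n-d_H(\widehat A^{(n)},A).$$
Any accumulation point of the bounded sequence $(q_n)$ shows that $M_s(p)\ge s$. By Lemma 1(b), $s\le\operatorname{rconv}(A)$. ∎

**Remark 1.** The argument for $\widehat r_n\ge\operatorname{rconv}(A)$ is essentially that of [4]; the simplification lies in the convergence. Passing to a limit of centres of empty balls is a standard device, used for instance in [5, Proposition 2].

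### 3.2 The upper bound for the reach

The rate requires only the following condition.

**Assumption 1.** The set $A$ is not convex, and $K:=\limsup_{\beta\searrow0}(R_\beta-R)/\beta$ is finite.

A closed non-convex set omits the midpoint of some pair of its points, so $R<\infty$ here by Proposition 1. In [4, Theorem 4], it is further assumed that $A$ is compact, that the limit superior is a limit, and that $\beta\mapsto R_\beta$ is constant or strictly increasing near $0$.

**Theorem 2.** *Let $\widehat A^{(n)}\subseteq A$, and let $\epsilon_n>0$ satisfy $d_H(\widehat A^{(n)},A)\le\epsilon_n\to0$. Put*
$$\widehat R_n:=\inf\big\{G(h,x-\epsilon_n):a,b\in\widehat A^{(n)},\ x=\delta_{\widehat A^{(n)}}(m)\ge\epsilon_n\big\}.$$
*Then $\widehat R_n\ge R$ for every $n$, and $\widehat R_n\to R$. Under Assumption 1,*
$$\limsup_{n\to\infty}\frac{\widehat R_n-R}{\sqrt{\epsilon_n}}\le\sqrt{8RK}\le2R+K.\tag{3}$$
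*In particular, if $K\ne2R$, then for all sufficiently large $n$,*
$$\widehat R_n-R\le(2R+K)\sqrt{\epsilon_n}.\tag{4}$$

*Proof.* Write $\epsilon=\epsilon_n$ and $\widehat A=\widehat A^{(n)}$. Every pair in the definition of $\widehat R_n$ has $x-\epsilon\le\delta_A(m)$. Hence $\widehat R_n\ge R_0=R$.

The remaining claims follow from the inequality
$$\widehat R_n\le\frac{R_\beta+\epsilon\sqrt{2R_\beta/\beta}}{1-2\epsilon/\beta}\qquad\text{for all }\beta>2\epsilon.\tag{5}$$
To prove it, take any $a,b\in A$ with $y:=\delta_A(m)\ge\beta$. Put $r:=G(h,y)$, so that $h^2+y^2=2ry$. Move $a$ and $b$ by at most $\epsilon$ into the closure of $\widehat A$. The new pair has half-length $h'\le h+\epsilon$, and its midpoint is at a distance $x\ge y-\epsilon>\epsilon$ from $\widehat A$. Approximating it by pairs in $\widehat A$ gives $\widehat R_n\le G(h',x-\epsilon)$. Therefore
$$\widehat R_n\le G(h+\epsilon,y-2\epsilon)=\frac{2ry+2h\epsilon-\epsilon(4y-5\epsilon)}{2(y-2\epsilon)}\le\frac{r+\epsilon\sqrt{2r/y}}{1-2\epsilon/y},$$
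where we used $h\le\sqrt{2ry}$ and $y>2\epsilon$. The last expression can only increase when $y$ is replaced by $\beta$. Taking the infimum over the pairs gives (5).

For fixed $\beta>0$, inequality (5) yields $\limsup_n\widehat R_n\le R_\beta$. Thus $\widehat R_n\to R$ by Proposition 1.

Under Assumption 1, fix $t>0$ and take $\beta=t\sqrt\epsilon$. The numerator in (5) is at most $R+Kt\sqrt\epsilon+o(\sqrt\epsilon)$, and the denominator is $1-2\sqrt\epsilon/t$. The limit superior in (3) is therefore at most $Kt+2R/t$, whose infimum over $t>0$ is $\sqrt{8RK}$. Since $(2R+K)^2-8RK=(2R-K)^2$, both (3) and (4) follow. ∎

## 4 An extremal example

Inequality (4) is stated in [4] without the condition $K\ne2R$. The following example, verified in Section 5, shows that this condition cannot be dropped.

**Example 1** (A square with a parabolic notch). Let
$$E:=\{(s,t)\in\mathbb R^2:t>2s^2\},\qquad A:=[-1,1]^2\setminus E .$$
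Then
$$R_\beta=\tfrac14+\tfrac\beta2\qquad\text{for }0\le\beta\le\tfrac14.\tag{6}$$
Thus $A$ satisfies every hypothesis of [4, Theorem 4], with $R=\frac14$, $K=\frac12$ and $2R+K=\sqrt{8RK}=1$. However, for any sequence $\epsilon_n\to0$ in $(0,\frac1{10}]$, there are countable sets $\widehat A^{(n)}\subseteq A$ with $d_H(\widehat A^{(n)},A)\le\epsilon_n$ and
$$\widehat R_n-R\ge\sqrt{\epsilon_n}+\epsilon_n\qquad\text{for every }n.\tag{7}$$
So equality holds in (3), and (4) fails for every $n$.

## 5 Postponed proofs

**Proof of Proposition 2.** Let $0<s<R$ and $p\notin A$. Either $\delta_A(p)\ge s$, or Lemma 2 applies with $t=s-\delta_A(p)$. In both cases $M_s(p)\ge s$, so $R\le\operatorname{rconv}(A)$ by Lemma 1(b).

Now let $\partial A$ be a $C^1$ hypersurface without boundary, and let $0<\delta_A(p)<r<\operatorname{rconv}(A)$. Let $a\in A$ be nearest to $p$, and put $u:=(p-a)/|p-a|$. For large $k$ we have $a+u/k\notin A$, so by Lemma 1(a) this point lies in a ball $B(z_k,r)$ that misses $A$. The ball omits $a$, which forces $\langle z_k-a,u\rangle>0$. An accumulation point $z$ of $(z_k)$ therefore satisfies
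$$|z-a|=\delta_A(z)=r,\qquad\langle z-a,u\rangle\ge0.$$
Both $z-a$ and $u$ are normal to $\partial A$ at $a$, so $z=a+ru$. A second point $b\in A$ nearest to $p$ would give $|z-b|<|z-p|+|p-b|=r$, which is impossible. Hence $R\ge\operatorname{rconv}(A)$. ∎

**Justification of (6) and (7).** For $r\ge\frac14$, let $D_r$ be the open disc of radius $r$ centred at $(0,c(r))$, where
$$c(r):=2r^2+\tfrac18=r+2\big(r-\tfrac14\big)^2.$$
The identity
$$s^2+(t-c(r))^2-r^2=\tfrac12(2s^2-t)+\big(t+\tfrac14-c(r)\big)^2$$
shows that $D_r\subseteq E$, and that each $(s,t)\in E$ lies in the disc with $c(r)=t+\frac14$. Thus $E=\bigcup_{r\ge1/4}D_r$.

*The $\beta$-reach.* Take a pair in $A$ with midpoint $m=(s,t)$ and $y:=\delta_A(m)>0$. Its abscissae are $s\pm k$ with $|k|\le h$, so $2s^2<t\le2s^2+2h^2$. Since $(s,2s^2)\in A$, we get $y\le2h^2$, and hence $G(h,y)\ge\frac14+\frac y2$. For $0<\beta\le\frac14$, the pair $(\pm\sqrt{\beta/2},\beta)$ has $y=\beta$, because $(0,0)\in A$ and $D_{1/4}\subseteq E$. This pair gives equality, and (6) follows.

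*The sample.* Write $\epsilon=\epsilon_n$ and $\rho:=\frac14+\sqrt\epsilon$, so that $c(\rho)=\rho+2\epsilon$. Let $C$ be the set of centres of the open discs of radius $\rho$ contained in $E$. It is closed, convex and stable under upward translation, and it contains $(0,c(\rho))$. Moreover,
$$\{\delta_C<\rho\}\subseteq E\subseteq\{\delta_C<\rho+2\epsilon\}.\tag{8}$$
The first inclusion holds by definition. For the second, if $r\ge\rho$, then $D_r$ is a union of open discs of radius $\rho$. If $r<\rho$, then every point of $D_r$ is at a distance less than $r+c(\rho)-c(r)\le c(\rho)$ from $(0,c(\rho))$.

Let $\widehat A^{(n)}$ be a countable dense subset of
$$S:=\{a\in A:\delta_C(a)\ge\rho+\epsilon\}.$$

*Pushing points outwards.* Let $p\in[-1,1]^2$ satisfy $0<\delta_C(p)<\rho+2\epsilon$, and let $z$ be its projection onto $C$. By convexity, $\delta_C=|\cdot-z|$ along the ray from $z$ through $p$. Let $p^*=(s,t)$ be the point of this ray at distance $\rho+2\epsilon$ from $z$. We claim that $p^*\in S$.

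The ray does not rise, since $C$ is stable under upward translation, so $t\le1$. By (8), $p^*$ lies outside $E$ and within $2\epsilon$ of its closure. Hence $t\ge-2\epsilon$ and $|s|\le\sqrt{(1+2\epsilon)/2}+2\epsilon<1$, which proves the claim.

*The Hausdorff distance.* Let $p\in A\setminus S$, so that $\rho\le\delta_C(p)<\rho+\epsilon$. The segment $[p,p^*]$ lies in the square. It misses $E$, because $E$ is convex and contains $z$ but not $p$. Its point with $\delta_C=\rho+\epsilon$ therefore belongs to $S$, and is within $\epsilon$ of $p$. Thus $d_H(\widehat A^{(n)},A)\le\epsilon$.

*The lower bound.* Put $r:=\rho+\epsilon$, and take $a,b\in S$ with $x:=\delta_S(m)>\epsilon$. If $m\in C$, then $G(h,x-\epsilon)\ge h\ge r$. Otherwise $0<\delta_C(m)<r+\epsilon$ by (8), since $m$ lies in the square but not in $S$. With $z$ the projection of $m$ onto $C$,
$$x\le|m^*-m|=r+\epsilon-|m-z|.$$
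Both $a$ and $b$ are at distance at least $r$ from $z$. By (1), $r^2\le h^2+(r-(x-\epsilon))^2$, that is, $G(h,x-\epsilon)\ge r$. Pairs with $x=\epsilon$ contribute $\infty$. Hence $\widehat R_n\ge r=\frac14+\sqrt\epsilon+\epsilon$, which is (7). ∎

## References

[1] D. Attali, A. Lieutier and D. Salinas. Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes. *Comput. Geom.* 46 (2013), 448–465.

[2] C. Berenfeld, J. Harvey, M. Hoffmann and K. Shankar. Estimating the reach of a manifold via its convexity defect function. *Discrete Comput. Geom.* 67 (2022), 403–438.

[3] J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3 (2019), 29–58.

[4] R. Cotsakis. Computable bounds for the reach and $r$-convexity of subsets of $\mathbb R^d$. arXiv:2212.01013. Statements and numbering refer to the arXiv text.

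[5] A. Cuevas, R. Fraiman and B. Pateiro-López. On statistical properties of sets fulfilling rolling-type conditions. *Adv. in Appl. Probab.* 44 (2012), 311–329.

[6] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959), 418–491.

[7] J. Perkal. Sur les ensembles $\varepsilon$-convexes. *Colloq. Math.* 4 (1956), 1–10.

[8] A. Rodríguez-Casal and P. Saavedra-Nieves. A fully data-driven method for estimating the shape of a point cloud. *ESAIM Probab. Stat.* 20 (2016), 332–348.

[9] L. P. Vlasov. Almost convex and Chebyshev sets. *Math. Notes* 8 (1970), 776–779.
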